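\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}
\newproof{prooflower}{Proof of Proposition~\ref{prop:lower}}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Exact Rounds-versus-Queries Trade-off\\
for Deterministic Pointer Chasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huseynzade showed that the best deterministic algorithm for chasing a pointer through $k$ tables of
$m\ge2$ entries in at most $d$ rounds, where $1\le d\le k$, makes exactly $(k-d)m+d$ queries in the
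worst case. The lower bound was proved by running an adversary and maintaining four invariants from
round to round. We prove the same theorem, for all parameters, by a short induction on the number of
tables. Fix the last table to the identity and take the node of the decision tree supplied by the
induction hypothesis. Either that table has been queried in full by then, or some input forces one
more round and one more query.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An algorithm that sends its queries in a few batches may have to read cells that later prove
irrelevant. Canonne and Gur~\cite{CanonneGur} studied how this waste depends on the number of
batches, and Huseynzade~\cite{Huseynzade} determined it exactly for deterministic pointer chasing
through a sequence of tables. This paper gives a simpler proof of that theorem.

\paragraph{The problem} We are given $k$ maps $T_0,\dots,T_{k-1}$ from $\{0,\dots,m-1\}$ to itself,
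stored as tables, with $m\ge2$. A query reads one entry of one table. The task, denoted $L_k$, is to
decide whether the \emph{end value} $T_{k-1}(\cdots T_1(T_0(0))\cdots)$ differs from $0$.

\paragraph{The result} Write $\cost_d(L_k)$ for the number of reads that a deterministic algorithm
with at most $d$ rounds needs in the worst case. The theorem of~\cite{Huseynzade} says that
\[
\cost_d(L_k)=(k-d)\,m+d\qquad(1\le d\le k),
\]
that rounds beyond the $k$th save nothing, and that at least one round is necessary. The upper bound
is immediate, so the matter to be simplified is the lower bound.

The original proof proceeds round by round. Its adversary must choose a value for a pointer on the
chain as soon as that pointer is read. It therefore looks ahead, past all the tables already read in
full, for a cell to aim at. It keeps a changing input and a moving frontier, which are controlled by
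a four-part invariant, and a further argument treats runs that halt before the frontier has left the
tables.

We proceed table by table and postpone the choice. Call a node of the decision tree \emph{open} if all
$m$ end values occur among the inputs that reach it. Suppose that we have an open node for the first
$k-1$ tables, the last table being fixed to the identity. If the last table has been queried in full
by that node, it has cost $m$ reads, and we stay at the node. If one of its cells has been missed,
then by openness some input reaching the node leads to that very cell. The algorithm must read the
cell in a later round, and the node at which it does so is open again. Thus each table costs either
$m$ reads, or one read and one round.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
  \item A self-contained proof of the full theorem, in which the lower bound is a direct reduction
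        from $L_k$ to $L_{k-1}$ (Section~\ref{sec:lower}). There is no adversary to define or to
        verify, and the induction step inspects a single table.
  \item The observation that the same induction gives the exact cost for tables of non-increasing
        sizes, each at least two (Remark~\ref{rem:sizes}).
\end{enumerate}

\paragraph{Scope} The theorem, the formulation of the model and the optimal algorithm are taken
from~\cite{Huseynzade}. So are the ideas of using identity tables, of sending the chain to an unread
cell, and of charging each table either one read or $m$ reads. What is new is the induction on the
last table, with the open node as its hypothesis. We use no result of~\cite{Huseynzade} or of any
other paper. Unlike the original, our proof has not been checked by machine.

\paragraph{Organisation} Sections~\ref{sec:model} and~\ref{sec:problem} contain the definitions and
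Section~\ref{sec:results} the theorem. Its two halves are proved in Sections~\ref{sec:upper}
and~\ref{sec:lower}. Earlier work and remaining questions follow in Sections~\ref{sec:related}
and~\ref{sec:directions}.

\section{The model}\label{sec:model}

An \emph{input} assigns a value from a finite set to each of finitely many \emph{cells}.

\begin{definition}[Strategies]
A \emph{strategy} is a finite rooted tree. Each leaf carries a verdict, $0$ or $1$. Each internal node
carries a \emph{batch}, which is a possibly empty list of cells, and has one child for every
assignment of values to those cells. An input determines a \emph{path} from the root to a leaf, by
always taking the child that agrees with it, and it \emph{reaches} the nodes of this path. The
strategy \emph{decides} a set $L$ of inputs if the inputs reaching a leaf with verdict $1$ are exactly
those of $L$.
\end{definition}

\begin{definition}[Depth and cost]
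The \emph{depth} of a strategy is the largest number of batches along a branch, and its \emph{cost} is
the largest total length of the batches along a branch. We write $\cost_d(L)$ for the minimum cost of
a strategy of depth at most $d$ deciding $L$, with $\min\emptyset=\infty$.
\end{definition}

These are the notions of~\cite[Section~2]{Huseynzade}, phrased in terms of nodes. For a node $v$,
consider the batches on the way from the root to $v$, \emph{including the batch of $v$ itself} if $v$
is internal. Let $r(v)$ be their number, and let $R(v)$ be the set of cells that occur in them. Note
that whether an input reaches $v$ depends only on its answers to the batches strictly above $v$.

\section{The problem: pointer chasing}\label{sec:problem}

Let $k\ge1$, $m\ge2$ and $[m]=\{0,\dots,m-1\}$. An input is a sequence $x=(T_0,\dots,T_{k-1})$ of maps
$[m]\to[m]$, and cell $(j,a)$ holds $T_j(a)$. By \emph{table $j$} we also mean the set of cells
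$\{j\}\times[m]$, so that a set of cells may \emph{meet} a table or \emph{contain} it.

\begin{definition}[$k$-step pointer chasing]
The \emph{chain} of $x$ is given by $a_0=0$ and $a_{j+1}=T_j(a_j)$ for $0\le j<k$. Its \emph{end value}
is $a_k$, and the cell $(k-1,a_{k-1})$ holding this value is the \emph{last chain cell}. The set $L_k$
consists of the inputs with $a_k\ne0$.
\end{definition}

\section{Results}\label{sec:results}

\begin{theorem}[Huseynzade]\label{thm:main}
Let $k\ge1$ and $m\ge2$. Then
\[
\cost_d(L_k)=\begin{cases}
\infty & \text{if } d=0,\\
(k-d)\,m+d & \text{if } 1\le d\le k,\\
k & \text{if } d\ge k.
\end{cases}
\]
\end{theorem}

This is Theorem~4.1 of~\cite{Huseynzade}. All three cases follow from
Propositions~\ref{prop:upper} and~\ref{prop:lower}.

\section{The upper bound}\label{sec:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
If $d\ge1$ and $e=\min(d,k)$, then $\cost_d(L_k)\le(k-e)m+e$.
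\end{proposition}

\begin{proof}
For $j=0,\dots,e-1$ in turn, spend one round on reading $(j,a_j)$, which reveals $a_{j+1}$. Add to the
last batch every cell of the tables $j$ with $e\le j<k$. These tables and $a_e$ determine $a_k$. This
takes $e$ rounds and $e+(k-e)m$ reads.\qed
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose that a strategy of depth at most $d$ decides $L_k$, and put $e=\min(d,k)$. Then $d\ge1$, and on
some input the strategy reads at least $(k-e)m+e$ distinct cells.
\end{proposition}

A node is \emph{open} if, for every $w\in[m]$, some input with end value $w$ reaches it.

\begin{lemma}[The last chain cell]\label{lem:last}
A strategy deciding $L_k$ reads the last chain cell of every input, and the node at which it first
does so is open.
\end{lemma}

\begin{proof}
Follow the path of the input to the first node whose batch contains that cell, or to the leaf if there
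is no such node. Overwriting the cell with any $w\in[m]$ gives an input that has end value $w$ and
still reaches this node. So the node is open. It is not a leaf, because the end values $0$ and $1$
require different verdicts.\qed
\end{proof}

\begin{lemma}[A whole table or a round]\label{lem:main}
Every strategy $s$ deciding $L_k$ has an open node $v$ such that $R(v)$ meets all $k$ tables and
contains at least $k-r(v)$ of them.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, any node given by Lemma~\ref{lem:last} will do, since its batch
contains $(0,0)$ and $r(v)\ge1$.

For $k\ge2$, fix the last table to the identity: delete each cell $(k-1,a)$ from the batches of $s$,
and keep only the branches on which it is answered by $a$. Batches that become empty still count as
rounds. In the resulting strategy $s'$, an input $y$ with $k-1$ tables follows the same path as
$(y,\id)$ does in $s$. These two inputs have the same end value, so $s'$ decides $L_{k-1}$.

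Apply the induction hypothesis to $s'$, and regard the node $v$ it gives as a node of $s$. Then $R(v)$
meets the first $k-1$ tables and contains at least $k-1-r(v)$ of them. As $v$ is open in $s'$, for
every $w\in[m]$ some input $x_w=(y_w,\id)$ with $a_{k-1}=a_k=w$ reaches $v$ in $s$. In particular, $v$
is open in $s$.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
  \item If $R(v)$ contains the last table, then $v$ is the required node.
  \item Otherwise $R(v)$ misses some cell $(k-1,w)$. This is the last chain cell of $x_w$, so by
        Lemma~\ref{lem:last} it is read at an open node $u$ on the path of $x_w$, necessarily
        strictly below $v$. Hence $R(u)\supseteq R(v)\cup\{(k-1,w)\}$ and $r(u)\ge r(v)+1$. So $R(u)$
        meets all $k$ tables and contains at least $k-1-r(v)\ge k-r(u)$ of them, and $u$ is the
        required node.\qed
\end{itemize}
\end{proof}

\begin{prooflower}
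Take $v$ from Lemma~\ref{lem:main}. Since $R(v)$ is not empty, $1\le r(v)\le d$. Thus $R(v)$ contains
$\max(k-d,0)=k-e$ whole tables and at least one cell from each of the other $e$. Being open, $v$ is
reached by some input, and on that input every cell of $R(v)$ is read.\qed
\end{prooflower}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Tables of non-increasing sizes]\label{rem:sizes}
Suppose instead that $T_j:[m_j]\to[m_{j+1}]$, where $m_0\ge m_1\ge\dots\ge m_k\ge2$. For
$1\le d\le k$, the least cost of deciding whether $a_k\ne0$ with at most $d$ rounds is then
\[
d+\sum_{d\le j<k}m_j .
\]
The strategy of Section~\ref{sec:upper} attains this value. For the lower bound, call a node open if
all $m_k$ end values occur there, and in the proof of Lemma~\ref{lem:main} replace the identity by
the map $a\mapsto\min(a,m_k-1)$ from $[m_{k-1}]$ to $[m_k]$. This map vanishes only at $0$, so $s'$
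decides whether $a_{k-1}\ne0$. It is onto, so a node open in $s'$ is open in $s$. The two cases are
unchanged, with $w$ ranging over $[m_{k-1}]$ and $x_w$ having $a_{k-1}=w$. Finally, a set that meets
every table and contains $k-d$ of them is smallest when those are the last $k-d$.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{The original proof} The only earlier proof of Theorem~\ref{thm:main} that we know of
is in~\cite[Section~6]{Huseynzade}; that paper also gives a formalisation in Lean~4. The tables
treated by our first case play the part of its crossed tables, and the others play the part of its
stop tables. Unwinding our induction produces inputs of the kind built by its adversary, equal to the
identity away from the chain.

The saving lies in what has to be verified. Since we speak only of nodes and of fixed inputs that
reach them, there are no earlier answers to reconcile with a changing input. Since an open node offers
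every end value, no step has to search for the next incomplete table or follow the chain across the
tables in between. Since the only cell ever overwritten is the last chain cell, its effect on the end
value is immediate. The update rule and the invariants of~\cite[Lemma~6.2]{Huseynzade} are therefore
not needed, and the analysis of unfinished runs in~\cite[Lemma~6.3]{Huseynzade} shrinks to its easiest
case, which is the argument of Lemma~\ref{lem:last}.

\paragraph{Rounds and queries} Canonne and Gur~\cite{CanonneGur} use pointer chasing inside one array
to obtain round hierarchies for randomised decision trees and for property testing. Carolan, Gilani
and Vempati~\cite[Appendix~C]{CGV} give asymptotic bounds on the number of rounds for deterministic
pointer chasing when the size of a batch is limited. Gerbner and Keszegh~\cite{GerbnerKeszegh} study,
also with batches of limited size, the search for a hidden path or its endpoint in a directed acyclic
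graph.

\paragraph{Pointer chasing} In communication complexity the problem goes back to Papadimitriou and
Sipser~\cite{PS}, and the standard separation between consecutive numbers of rounds is due to Nisan and
Wigderson~\cite{NW}. Viola~\cite{Viola} gave a short inductive proof of a deterministic communication
lower bound. That proof keeps the current pointer \emph{alive}, meaning that none of its values is too
likely, a condition similar in spirit to openness. Its induction removes the first round together with
the first pointer. Ours removes the last table and leaves all the rounds in place.

\section{Directions}\label{sec:directions}

\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
  \item \emph{Tables of arbitrary sizes.} The formula of Remark~\ref{rem:sizes} can fail when the
        sizes increase. For $(m_0,\dots,m_4)=(M,M,2,M,2)$ and $d=2$ it would give $M+4$. Yet six reads
        suffice for every $M$: first $(0,0)$ and both cells of table~$2$, then $(1,a_1)$ and the at
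        most two cells to which table~$2$ points. What is the exact cost for general sizes?
  \item \emph{A single array.} The exact cost of chasing a pointer inside one array is asked for
        in~\cite{Huseynzade}. Our induction does not settle it, because there the last step cannot be
        fixed without also fixing the earlier ones.
\end{itemize}

\end{document}
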